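# Minimax sup-norm estimation and support recovery for Multivariate Hawkes Processes from repeated paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent paths of an $M$-dimensional linear Hawkes process, each started from an empty history and recorded on a fixed interval. Under incoherence, eigenvalue and minimum signal conditions, Denis, Dion-Blanc, Lacoste and Sansonnet (2024) bound the sup-norm error of the Lasso by a multiple of $\sqrt d\,\log^4(nM^2)/\sqrt n$, where $d$ is the largest in-degree. We determine how far this can be improved. Suppose that the baselines are bounded above and away from zero, that the adjacency matrix is non-negative with bounded row sums, and that the kernel is known, smooth and positive at the origin. For $n\gtrsim\log M$, the minimax sup-norm rate is
$$
\frac{\log D}{\log\log D}\sqrt{\frac{\log M}{n}},\qquad D=\min\Big(d,\frac n{\log M}\Big),
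$$
where the first factor is read as a constant for small $D$. This is also the order of the weakest signal at which the support can be recovered. Linear programming attains the rate without incoherence, eigenvalue or stability conditions. When $M\le n$, the first factor is unavoidable for the baselines even if the support is known and the adjacency matrix has Frobenius norm below one. For regular kernels that behave like $t^{\alpha-1}$ at the origin, $\alpha\ge1$, this factor is raised to the power $1/\alpha$ for the baselines and $2-1/\alpha$ for the interactions. The proofs reduce these questions to approximation by Müntz polynomials.

**Keywords** Multivariate Hawkes process · Minimax lower bound · Support recovery · High dimension · Müntz polynomials

## 1 Introduction

A multivariate Hawkes process (MHP) describes a network in which events either arise spontaneously or are triggered by earlier events (Hawkes, 1971). The first mechanism is governed by a vector of baselines and the second by an adjacency matrix. In many experiments the network is restarted many times and watched only briefly, so it never reaches equilibrium.

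Denis et al. (2024), referred to as DDLS below, study the classification of such paths. Their procedure begins by estimating the network of each class with a Lasso. Their Theorem 1 gives exact support recovery and a sup-norm error of order $\sqrt d\log^4(nM^2)/\sqrt n$, where $d$ is the largest number of parents of a node. It requires mutual incoherence (MI), a minimum eigenvalue condition (ME) and a minimum signal condition (MS).

We ask what the true dependence on $d$ is. By analogy with linear regression one might expect either $\sqrt d$ or no dependence at all. Neither is correct: for the exponential kernel the answer is $\log d/\log\log d$, as long as $d\le n/\log M$.

The reason lies in the empty initial history. The $r$-th generation of triggered events adds a term of order $t^r/r!$ to the mean intensity of a node, and the baseline is the value of this mean intensity at $t=0$. Suitably chosen parents can produce a polynomial of degree $m$ in this way, but hiding their random fluctuations takes $e^{\Theta(m\log m)}$ of them. So $d$ parents can hide a polynomial of degree about $\log d/\log\log d$. Evaluating a polynomial of degree $m$ at an endpoint multiplies the noise by $m$.

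**Related works.** Oracle inequalities for Lasso-type estimators of an MHP are due to Hansen et al. (2015) and Bacry et al. (2020). Cai et al. (2024) study network selection, and Wang et al. (2025) study inference on the interactions. Two recent papers address the amount of data needed to recover the graph. Mossel and Sridhar (2026) show that a polylogarithmic observation time suffices for non-stationary networks of bounded degree. Linkerhägner et al. (2026) show that a time of order $\log M$ is necessary and sufficient for stationary exponential networks with fixed degree and weak coupling. Both use the response of a node just after an event, as we do. To our knowledge, the optimal dependence on a growing in-degree was not known for repeated paths.

Several of our tools are classical.

- The martingale expansion of a linear MHP appears in Bacry et al. (2012).
- Our estimator is a Dantzig selector (Candès and Tao, 2007) with instruments (Gautier and Tsybakov, 2011) and median-of-means moments (see Lugosi and Mendelson, 2019). Its second stage borrows from debiasing (Javanmard and Montanari, 2014).
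- Similarity between Volterra operators goes back to Kalisch (1957), and Müntz polynomials are treated in Borwein and Erdélyi (1995). We prove the versions that we need.
- Logarithmic corrections to the parametric rate are familiar in the estimation of analytic functions and intensities (Ibragimov, 1998, 2018).

What is new here is the reduction of the network problem to Müntz approximation, the networks that realize the extremal polynomials, and the resulting rates.

**Main contributions.** We assume bounded positive baselines, bounded row sums, and a known kernel that is regular of order $\alpha$ at the origin.

- First, we give an estimator whose sup-norm error exceeds $\sqrt{\log M/n}$ by at most a power of $\log d/\log\log d$. It needs neither (MI) nor (ME), and it remains consistent without sparsity.
- Second, we prove matching lower bounds for the baselines, the interactions and the minimum signal. The bound for the baselines holds within the model of DDLS. The extra factor for the interactions is caused by hubs, and we show that it disappears when the operator norm is bounded and $n\gtrsim d^5\log M$.
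- Finally, we find the order of the best constant in the population version of (ME). We also show that restarts are essential: for $d\le n$ and a kernel with finite mean, one path of the same total length cannot avoid the factor $\sqrt d$.

**Outline of the paper.** Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses their scope. The proofs are in the Appendix.

**Notations.** For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|_2$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. A prime denotes transposition. The vector $\mathbf 1_k$ is the $k$-th basis vector, and $\mathbf 1_S=\sum_{k\in S}\mathbf 1_k$. The norm of $L^2[0,b]$ is $\|\cdot\|_{[0,b]}$, and $*$ is convolution on $\mathbb R_+$. We write $[M]=\{1,\dots,M\}$ and
$$
\ell(x)=\frac{\log(16x)}{\log\log(16x)},\qquad x\ge1 .
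$$
This function is increasing, $\ell\ge e$, and $\ell(x)\log\ell(x)\asymp\log(16x)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the quantities $T,h,\mu_0,\mu_1,R$ introduced below.

## 2 General framework

### 2.1 Formal definitions and notation

Let $N=(N_1,\dots,N_M)$, $M\ge4$, be a counting process on $[0,T]$ with no events before time $0$. Set
$$
H_0\equiv1,\qquad H_k(t)=\int_{[0,t)}h(t-s)\,dN_k(s),\quad k\in[M].
$$
The intensity of $N_j$ is
$$
\lambda_j(t)=\mu_j+\sum_{k=1}^Ma_{j,k}H_k(t)=\theta_j'H(t),\qquad \theta_j=(\mu_j,a_{j,1},\dots,a_{j,M})' .
$$
Here $\mu$ is the vector of baselines and $A=(a_{j,k})$ is the adjacency matrix. The baseline of node $j$ is $\theta_{j,0}$, and the symbols $\mu_0,\mu_1$ are otherwise reserved for the bounds in Assumption 2. Node $k$ is a parent of $j$ if $a_{j,k}>0$.

We observe $n$ independent copies of $N$. In the classification problem these are the paths of one class. For a confidence level $\delta\in(0,1/2]$ and a bound $d\in[M]$ on the in-degree, put
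$$
\varepsilon=\sqrt{\frac{\log(M/\delta)}n},\qquad D=\min(d,\varepsilon^{-2}).
$$

### 2.2 Assumptions

For $\gamma>0$ let $\phi_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$, and let $\phi_0$ be the Dirac mass at $0$. Then $\phi_\gamma*\phi_{\gamma'}=\phi_{\gamma+\gamma'}$.

**Assumption 1 (Kernel).** The kernel $h$ is known, non-negative and bounded. There are $\alpha\ge1$, $c_h>0$ and a finite signed measure $\nu_h$ on $[0,T]$ such that
$$
h=c_h\,(\phi_\alpha+\phi_{\alpha+1}*\nu_h)\quad\text{on }(0,T].
$$

By Taylor's formula, every $C^2$ kernel with $h(0)>0$ satisfies this with $\alpha=1$. Exponential kernels, their mixtures with finitely many components, and shifted power laws are examples. Expanding the exponential shows that the Gamma kernel proportional to $t^{\alpha-1}e^{-bt}$ satisfies it for any $\alpha\ge1$. The two exponents in our results are
$$
\kappa_0=\frac1\alpha,\qquad\kappa_1=2-\frac1\alpha,\qquad\text{so that }\ \kappa_0\le1\le\kappa_1<2 .
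$$

**Assumption 2 (Parameters).** Fix $0<\mu_0<\mu_1$ and $R>0$. The parameter $\theta=(\mu,A)$ belongs to the set $\Theta=\Theta(M,d)$ defined by three conditions:

- all baselines lie in $[\mu_0,\mu_1]$;
- $A\ge0$ and $\|A\|_\infty\le R$;
- each row of $A$ has at most $d$ non-zero entries.

Both assumptions are in force throughout. We also use the subclasses
$$
\Theta_2=\{\theta\in\Theta:\|A\|_2\le R\},\qquad\Theta_F=\{\theta\in\Theta:\|A\|_F<\min(1,R)\},
$$
so that $\Theta_F\subset\Theta_2\subset\Theta$.

**Remark 1.** DDLS assume dimension-free exponential moments for the counts $N_j(T)$. Given the bounds on the baselines, this is equivalent to bounded row sums. One direction is Lemma A.1, and the other follows from
$$
\mathbb EN_j(T)\ge\mu_0\sum_ka_{j,k}\int_0^T\!\!\int_0^th(s)\,ds\,dt .
$$
They also bound $\|A\|_F$. Their model is therefore contained in $\Theta_2$ for a suitable $R$. Conversely, every element of $\Theta_F$ satisfies their compactness, stability and moment assumptions for suitable constants.

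### 2.3 Generations of events

For $r\ge0$ define
$$
e_{0,r}=1*h^{*r},\qquad e_{1,r}=h^{*(r+1)},
$$
with $e_{0,0}\equiv1$. These are the $r$-th generation responses to a constant input and to a single event. Since $h$ is bounded,
$$
\sup_{[0,T]}e_{\iota,r}\le C^{r+1}/r!,\qquad \iota\in\{0,1\}.\tag{1}
$$
Let $\sigma_\iota=\sigma_\iota(m)$ be the distance in $L^2[0,T/2]$ from $e_{\iota,0}$ to the span of $e_{\iota,1},\dots,e_{\iota,m}$. The next result measures how well later generations can imitate the first.

**Proposition 1.** *Let $\iota\in\{0,1\}$ and $m\ge0$.*

*(i) We have $\sigma_\iota(m)\ge c\,(m+1)^{-\kappa_\iota}$.*

*(ii) There are reals $y_0=1,y_1,\dots,y_m$ with $|y_r|\le(m+1)^{Cm}$ and*
$$
\Big\|\sum_{r=0}^my_re_{\iota,r}\Big\|_{[0,T]}\le C(m+1)^{-\kappa_\iota}.
$$

## 3 Estimation algorithm

### 3.1 Instruments

Let $B=\mu_1+R$ and
$$
\omega_m=\sum_{r>m}B^r\max_\iota\|e_{\iota,r}\|_{[0,T]} .
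$$
By (1), $\omega_m\le C^{m+1}/m!$. For $D\ge1$, let $m(D)$ be the smallest $m\ge1$ such that
$$
4D\,\omega_m\le\min(\sigma_0(m),\sigma_1(m)).\tag{2}
$$
By Proposition 1(i), condition (2) holds as soon as $(m/C)^m\ge D$. Hence $m(D)\le C\ell(D)$.

Take $m=m(D)$. In $L^2[0,T/2]$, let $q_\iota$ be the residual of the projection of $e_{\iota,0}$ on the span of $e_{\iota,1},\dots,e_{\iota,m}$, scaled to have norm one. Extend it by zero beyond $T/2$. It is a bounded function, and
$$
\langle q_\iota,e_{\iota,0}\rangle=\sigma_\iota,\qquad\langle q_\iota,e_{\iota,r}\rangle=0\quad(1\le r\le m),
$$
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,T/2]$.

The family $\mathcal Z$ of instruments consists of $Z_0=q_0$ and the predictable processes
$$
Z_k(t)=\int_{[0,t)}\mathbb 1_{\{s\le T/2\}}\,q_1(t-s)\,dN_k(s),\qquad k\in[M],
$$
$$
V_i(t)=\int_0^t\mathbb 1_{\{s\le T/2\}}\,q_1(t-s)H_i(s)\,ds,\qquad 0\le i\le M .
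$$

### 3.2 The linear program

For $Z\in\mathcal Z$ consider the moments
$$
\beta(Z,j)=\mathbb E\int_0^TZ\,dN_j,\qquad G(Z,k)=\mathbb E\int_0^TZH_k\,dt .
$$
They satisfy $\beta(Z,j)=\sum_{k=0}^MG(Z,k)\theta_{j,k}$. Form $\lceil8\log(15M^2/\delta)\rceil$ disjoint blocks of paths, of equal and largest possible size. Let $\widehat\beta$ and $\widehat G$ be the medians of the block averages.

Set $\eta=C_0\varepsilon$, where $C_0$ is a large enough constant. For each $j$, define $\widehat\theta_j$ as a minimizer of $\sum_{k\ge1}x_k$ over
$$
\mathcal X=\Big\{x\in[0,\mu_1]\times\mathbb R_+^M:\ \sum_{k\ge1}x_k\le R\Big\},
$$
subject to
$$
\Big|\widehat\beta(Z,j)-\sum_{k=0}^M\widehat G(Z,k)\,x_k\Big|\le\eta\quad\text{for all }Z\in\mathcal Z.\tag{3}
$$
If the program is infeasible, set $\widehat\theta_j=0$. Each of the $M$ programs has $M+1$ variables and $O(M)$ constraints.

## 4 Theoretical results

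### 4.1 Estimation and support recovery

**Theorem 1.** *Assume $n\ge C\log(M/\delta)$. For every $\theta\in\Theta$, with probability at least $1-\delta$,*
$$
\|\widehat\mu-\mu\|_\infty\le C\,\ell(D)^{\kappa_0}\,\varepsilon,\qquad\|\widehat A-A\|_{\max}\le C\,\ell(D)^{\kappa_1}\,\varepsilon .
$$
*On this event, if all non-zero entries of $A$ exceed $2C\ell(D)^{\kappa_1}\varepsilon$, thresholding $\widehat A$ at half this level recovers the support of $A$.*

Taking $\delta=1/n$ gives the confidence level of DDLS. For the exponential kernel, their factor $\sqrt d\log^4(nM^2)$ becomes at most $\ell(d)\sqrt{\log(nM)}$, both in the error bound and in (MS). The choice $d=M$ is allowed, so all $M(M+1)$ parameters can be estimated uniformly at a nearly parametric rate without sparsity.

When the operator norm is bounded and the degree is moderate, the interactions can be estimated with no extra factor.

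**Theorem 2.** *Assume $n\ge Cd^5\log(M/\delta)$. There is a two-stage estimator $\check A$, computed by convex programming, such that for every $\theta\in\Theta_2$, with probability at least $1-2\delta$,*
$$
\|\check A-A\|_{\max}\le C\varepsilon .
$$

### 4.2 Lower bounds

The next theorem is our main result. The infima are over all estimators based on the $n$ paths.

**Theorem 3.** *Take $\delta=1/M$ and assume $n\ge2\log M$.*

*(i) Baselines. We have*
$$
\inf_{\widetilde\mu}\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\widetilde\mu-\mu\|_\infty\ge c\,\ell(D)^{\kappa_0}\varepsilon\big)\ge\tfrac12 .
$$
*This remains true if the support of $A$ is known. If $M\le n$, it also remains true with $\Theta_F$ in place of $\Theta$.*

*(ii) Interactions and support. With $a_*=c\,\ell(D)^{\kappa_1}\varepsilon$,*
$$
\inf_{\widetilde A}\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\widetilde A-A\|_{\max}\ge a_*/2\big)\ge\tfrac12,\qquad
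\inf_{\widetilde S}\sup_{\theta}\mathbb P_\theta\big(\widetilde S\ne\operatorname{supp}A\big)\ge\tfrac12 .
$$
*The last supremum is over those $\theta\in\Theta$ whose non-zero interactions are all at least $a_*$.*

*(iii) Statement (ii) holds with $\Theta_F$ in place of $\Theta$ and $a_*=c\,\varepsilon$.*

The networks in the proof are acyclic and have at most $3\sqrt M$ edges. The difficulty therefore comes neither from near-criticality nor from a lack of sparsity.

For $n\ge C\log M$, Theorems 1–3 give the following minimax rates, with $\varepsilon\asymp\sqrt{\log M/n}$.

| Class | Baselines | Interactions and minimum signal |
|---|---|---|
| $\Theta$ | $\ell(D)^{1/\alpha}\varepsilon$ | $\ell(D)^{2-1/\alpha}\varepsilon$ |
| $\Theta_2$ or $\Theta_F$ | $\ell(D)^{1/\alpha}\varepsilon$, if $M\le n$ | $\varepsilon$, if $n\ge Cd^5\log M$ |

DDLS measure the error by $\max_j\|\widehat\theta_j-\theta_j\|_\infty$ and assume $M/n\to0$. For $\alpha=1$ and $M\le n$, the minimax rate for this loss is $\ell(D)\varepsilon$ on all three classes, for every $d$.

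### 4.3 The conditions (ME) and (MI)

DDLS impose (ME) and (MI) on the empirical Gram matrix. We consider its expectation
$$
\mathbb G=\frac1T\,\mathbb E\int_0^TH(t)H(t)'\,dt .
$$
Let $S_j\ni0$ be the support of $\theta_j$, and put $\Lambda(\theta)=\min_j\Lambda_{\min}(\mathbb G_{S_j,S_j})$, where $\Lambda_{\min}$ is the smallest eigenvalue.

**Theorem 4.** *For all $M\ge4$ and $d\in[M]$,*
$$
\inf_{\theta\in\Theta}\Lambda(\theta)\asymp\ell(d)^{-2\kappa_1},\qquad\inf_{\theta\in\Theta_2}\Lambda(\theta)\asymp\inf_{\theta\in\Theta_F}\Lambda(\theta)\asymp\ell(d)^{-2\kappa_0}.
$$

Thus the population version of (ME) always holds with a slowly decaying constant. Requiring a constant independent of $d$ is a real restriction, even when $\|A\|_F<1$.

**Remark 2.** Condition (MI) can fail for arbitrarily weak interactions. Let a node have $d$ parents that are Poisson with rate $\mu_0$, and let $k$ be another Poisson node, with rate $\mu_1$. Let $s_1>0$ be the variance of $e_{0,1}(t)$ for $t$ uniform on $[0,T]$, and let $s_2=T^{-1}\int_0^T\int_0^th^2$.

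After projecting out $H_0$, the Gram entry of two Poisson nodes $i,i'$ is $s_1\theta_{i,0}\theta_{i',0}+s_2\theta_{i,0}\mathbb 1_{\{i=i'\}}$. The regression coefficients of $H_k$ on the $d$ parents therefore sum to
$$
\frac{\mu_1s_1d}{\mu_0s_1d+s_2},
$$
which exceeds one for large $d$. Condition (MI) requires this sum to be less than one.

### 4.4 Repeated paths against one long path

**Proposition 2.** *Assume also that $\int_0^\infty h=1$, $\int_0^\infty th(t)\,dt<\infty$ and $d<M$. If a single path is observed on $[0,nT]$, then*
$$
\inf_{\widetilde\mu}\sup_{\theta\in\Theta_F}\mathbb P_\theta\Big(\|\widetilde\mu-\mu\|_\infty\ge c\min\big(1,\sqrt{d/n}\big)\Big)\ge\tfrac14 .
$$

For $d\asymp M\asymp n$, the baselines cannot be estimated consistently from one long path. From $n$ short paths of the same total length, Theorem 1 estimates them at the rate $n^{-1/2}$ up to logarithms.

## 5 Discussion

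The factor $\sqrt d$ in the bound of DDLS can be reduced to a power of $\log d/\log\log d$, and no further over their parameter class. Our lower bounds do not impose (MI) or (ME) with fixed constants, and the upper bounds are achieved by a different estimator from the Lasso.

In their classification procedure, the Lasso enters the risk analysis only through the probability of recovering the support. Theorems 1 and 2 with $\delta=1/n$ give the same guarantee without (MI) or (ME). We prove nothing new about the refitting step.

One range remains open. On $\Theta_2$ with $n<Cd^5\log M$, we only know that the rate for the interactions lies between $\varepsilon$ and $\ell(D)^{\kappa_1}\varepsilon$. We have not optimized the constants, and the estimator uses the kernel and the bounds that define $\Theta$. It would be interesting to know how much of the benefit of restarting survives when the initial history is only approximately empty.

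## Appendix A. Technical results

Write $\widetilde N_j(t)=N_j(t)-\int_0^t\lambda_j$ and $\bar\lambda_j=\mathbb E\lambda_j$.

**Lemma A.1.** *For $\theta\in\Theta$ and every integer $p\ge1$, $\max_j\mathbb EN_j(T)^p\le p!\,e^{Cp}$.*

*Proof.* Let $\psi(x)=(x+1)\cdots(x+p)$. For $x,y\ge0$,
$$
\psi(x+1)-\psi(x)=p(x+2)\cdots(x+p),\qquad(1+y)(x+2)\cdots(x+p)\le\psi(x)+\psi(y).
$$
Moreover $\lambda_j(t)\le\mu_1+\|h\|_\infty\sum_ka_{j,k}N_k(t)$. Stop the process at its $K$-th event, and let $g(t)$ be the maximum over $j$ of $\mathbb E\psi(N_j(t))$ for the stopped process. The compensation formula gives
$$
g(t)\le p!+p\,(\mu_1+2R\|h\|_\infty)\int_0^tg .
$$
Apply Gronwall's lemma and let $K\to\infty$. ∎

By Minkowski's inequality, $\sup_tH_k(t)$ and $\sup_t\lambda_j(t)$ have moments of every order bounded uniformly in $M$. In particular $\mu_0\le\bar\lambda_j\le C$.

Let $\bar A$ be the matrix indexed by $\{0,\dots,M\}^2$ whose row $0$ vanishes and whose row $j$ is $\theta_j'$. For $u=(u_0,v)\in\mathbb R\times\mathbb R^M$, set
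$$
f_k=\sum_{r\ge0}(u'\bar A^r)_k\,e_{k\wedge1,r}\quad(0\le k\le M),\qquad Q(u)=\mathbb E\int_0^T(u'H)^2dt=T\,u'\mathbb Gu .
$$
For $k\ge1$ we have $(u'\bar A^r)_k=(v'A^r)_k$.

**Lemma A.2.** *For $\theta\in\Theta$ and $u=(u_0,v)$,*
$$
u'H(t)=f_0(t)+\sum_{k=1}^M\int_{[0,t)}f_k(t-s)\,d\widetilde N_k(s),\tag{4}
$$
$$
c\sum_{k=0}^M\|f_k\|_{[0,T/2]}^2\le Q(u)\le C\sum_{k=0}^M\|f_k\|_{[0,T]}^2 .\tag{5}
$$
*If $q_\iota$ and $\sigma_\iota$ are of order $m\ge1$, then*
$$
\sum_{k=0}^M\big|\langle q_{k\wedge1},f_k\rangle-\sigma_{k\wedge1}u_k\big|\le\omega_m\|v\|_1 .\tag{6}
$$

*Proof.* Put $X_0=1$ and $X_k(t)=\int_{[0,t)}h(t-s)\,d\widetilde N_k(s)$. Then $H=X+h*\bar AH$. Since $H$ is almost surely bounded, iteration gives $H=\sum_r\bar A^rh^{*r}*X$, and the series converges by (1). This is (4).

The martingales $\widetilde N_k$ are orthogonal, so
$$
Q(u)=\|f_0\|_{[0,T]}^2+\sum_{k=1}^M\int_0^T\bar\lambda_k(s)\,\|f_k\|_{[0,T-s]}^2\,ds .
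$$
This gives (5).

In the series for $\langle q_{k\wedge1},f_k\rangle$, the term $r=0$ equals $\sigma_{k\wedge1}u_k$ and the terms $1\le r\le m$ vanish. For $r\ge1$ we have $\|u'\bar A^r\|_1\le B^r\|v\|_1$. This gives (6). ∎

We use two standard results. First, by the likelihood formula for point processes (Jacod, 1975), the laws $P_\theta$ of one path are mutually equivalent, and
$$
\mathrm{KL}(P_\theta,P_{\theta^\circ})=\mathbb E_\theta\sum_j\int_0^T\Big(\lambda_j\log\frac{\lambda_j}{\lambda_j^\circ}-\lambda_j+\lambda_j^\circ\Big)dt\le\frac1{\mu_0}\,\mathbb E_\theta\sum_j\int_0^T(\lambda_j-\lambda_j^\circ)^2dt .\tag{7}
$$
The inequality follows from $\log x\le x-1$. The second result is Theorem 2.5 of Tsybakov (2009), with its constant set to $1/200$.

**Lemma A.3.** *Let $\theta^{(0)},\dots,\theta^{(J)}$, $J\ge2$, be pairwise at least $2s$ apart in some semi-distance. Suppose that the corresponding laws of the sample satisfy $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log J)/200$ for every $i$. Then any estimator has an error of at least $s$, with probability at least $1/2$, under one of these laws.*

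## Appendix B. Proof of Proposition 1

**First step: reduction to powers of $t$.** We work in the convolution algebra of finite measures on $[0,T]$. For any such measure $\nu$, the $i$-th power of $\phi_1*\nu$ is $\phi_i*\nu^{*i}$, whose norm is at most $(T\|\nu\|)^i/i!$. Hence $\phi_1*\nu$ has spectral radius zero. The binomial series then defines $(\phi_0+\phi_1*\nu)^z$ for every real $z$, with the usual laws of exponents.

Choose
$$
\nu=\sum_{i\ge1}\binom{-1/\alpha}i\phi_{i-1}*\nu_h^{*i},\qquad E=\phi_0+\phi_1*\nu .
$$
Then $E=(\phi_0+\phi_1*\nu_h)^{-1/\alpha}$, so $h=c_hE^{-\alpha}*\phi_\alpha$. Define the operator
$$
Sg=\sum_{i\ge0}\frac{(-1)^i}{i!}\,\nu^{*i}*(t^ig).
$$
It acts on $L^2[0,b]$ for each $b\le T$, consistently with restriction. Young's inequality gives $\|S-I\|\le e^{b\|\nu\|}-1$ on that space. Since $t^i\phi_\gamma=\gamma(\gamma+1)\cdots(\gamma+i-1)\phi_{\gamma+i}$, we have
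$$
S\phi_\gamma=E^{-\gamma}*\phi_\gamma,\qquad\gamma\ge1 .
$$
Set $\gamma_0=1$, $\gamma_1=\alpha$, $S_0g=E*Sg$ and $S_1=c_hS$. It follows that
$$
e_{\iota,r}=c_h^r\,S_\iota\phi_{\gamma_\iota+\alpha r},\qquad r\ge0.\tag{8}
$$
Both operators $S_\iota$ are bounded on $L^2[0,T]$. Fix $\tau\in(0,T/2]$ with $\tau\|\nu\|\le1/2$. On $L^2[0,\tau]$,
$$
\|Sg\|\ge(2-\sqrt e)\|g\|,\qquad\|E*g\|\ge\|g\|/2 ,
$$
so both $S_\iota$ are bounded below on this space.

**Second step: the extremal Müntz polynomial.** Drop the index $\iota$ from $\gamma$ and $\kappa$, and note that $\kappa=(2\gamma-1)/\alpha$. Let
$$
P(t)=\sum_{r=0}^mx_rt^{\gamma-1+\alpha r},\qquad x_r=(-1)^r\binom mr\prod_{i=1}^m\frac{\kappa+r+i}{\kappa+i}.
$$
Then $x_0=1$ and $|x_r|\le\binom mr\binom{m+r}m\le8^m$. For $z\ge0$,
$$
\alpha\int_0^1P(t)\,t^{\gamma-1+\alpha z}dt=\sum_{r=0}^m\frac{x_r}{\kappa+r+z}=\frac{m!}{\prod_{i=1}^m(\kappa+i)}\cdot\frac{\prod_{i=1}^m(i-z)}{\prod_{r=0}^m(\kappa+r+z)} .
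$$
The second equality follows by comparing residues. Thus $P$ is orthogonal to $t^{\gamma-1+\alpha r}$ for $1\le r\le m$. Taking $z=0$ gives
$$
\|P\|_{[0,1]}^2=\frac1{\alpha\kappa}\prod_{i=1}^m\Big(\frac i{i+\kappa}\Big)^2\asymp(m+1)^{-2\kappa}.
$$
By scaling, $P_b(t)=b^{\gamma-1}P(t/b)/\Gamma(\gamma)$ is the residual of $\phi_\gamma$ after projection on $\phi_{\gamma+\alpha},\dots,\phi_{\gamma+\alpha m}$ in $L^2[0,b]$. For $b\in\{\tau,T\}$, its norm is of order $(m+1)^{-\kappa}$.

**Third step: conclusion.** Restricting to $[0,\tau]$ and using (8) gives $\sigma_\iota(m)\ge c\|P_\tau\|_{[0,\tau]}$. This proves (i). For (ii), take
$$
y_r=x_r\,(c_hT^\alpha)^{-r}\,\frac{\Gamma(\gamma+\alpha r)}{\Gamma(\gamma)} .
$$
Then $y_0=1$, $|y_r|\le(m+1)^{Cm}$, and $\sum_ry_re_{\iota,r}=S_\iota P_T$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 1

**First step: concentration.** This step applies to any family of at most $3M+2$ predictable processes with $\mathbb E\|Z\|_{[0,T]}^4\le C$. The family $\mathcal Z$ qualifies, because
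$$
\|Z_0\|_{[0,T]}=1,\qquad\|Z_k\|_{[0,T]}\le N_k(T),\qquad\|V_i\|_{[0,T]}\le T\sup_tH_i(t).
$$
We have
$$
\mathbb E\Big(\int Z\,dN_j\Big)^2\le2\,\mathbb E\int Z^2\lambda_j\,dt+2\,\mathbb E\Big(\int Z\lambda_j\,dt\Big)^2\le C
$$
by the Cauchy–Schwarz inequality and Lemma A.1. In the same way, $\mathbb E(\int ZH_k\,dt)^2\le C$.

By Chebyshev's inequality, a block average is within $C_1\varepsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within $C_1\varepsilon$ of this mean except with probability $\delta/(15M^2)$. There are at most $15M^2$ moments. So with probability at least $1-\delta$, all of them are estimated to within $C_1\varepsilon$. We work on this event and take $C_0\ge(1+B)C_1$.

Every $x\in\mathcal X$ has $\|x\|_1\le B$. The expression inside the absolute value in (3) therefore differs from its population version by at most $\eta$. In particular $\theta_j$ is feasible, and $u=(u_0,v)=\widehat\theta_j-\theta_j$ satisfies
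$$
\Big|\mathbb E\int_0^TZ\,u'H\,dt\Big|\le2\eta\quad\text{for every instrument }Z.\tag{9}
$$
Here the expectation is over a new path, with $u$ held fixed.

By minimality, $\sum_kv_k\le0$. Also $v_k\ge0$ whenever $k$ is not a parent of $j$. Hence
$$
\|v\|_1\le\min(2R,\,2d\|v\|_\infty).\tag{10}
$$

**Second step: the innovations.** For $k\in[M]$, consider
$$
Z_k^*(t)=Z_k(t)-\sum_{i=0}^M\theta_{k,i}V_i(t)=\int_{[0,t)}\mathbb 1_{\{s\le T/2\}}\,q_1(t-s)\,d\widetilde N_k(s).
$$
This process is not observable. It is, however, a combination of instruments whose coefficients have $\ell_1$-norm at most $1+B$. So (9) holds for $Z_k^*$ with the bound $2(1+B)\eta$.

Let $\bar N_k=\mathbb EN_k(T/2)\ge\mu_0T/2$. Since $q_1$ is supported in $[0,T/2]$, formula (4) gives
$$
\mathbb E\int_0^TZ_k^*\,u'H\,dt=\int_0^{T/2}\bar\lambda_k(s)\int_0^{T-s}q_1(t)f_k(t)\,dt\,ds=\bar N_k\langle q_1,f_k\rangle.\tag{11}
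$$
Formula (4) also gives $\mathbb E\int Z_0\,u'H\,dt=\langle q_0,f_0\rangle$. Therefore
$$
\xi:=\max_{0\le k\le M}|\langle q_{k\wedge1},f_k\rangle|\le C\varepsilon .
$$

**Third step: the higher generations.** By (6),
$$
\sigma_{k\wedge1}|u_k|\le\xi+\omega_m\|v\|_1,\qquad0\le k\le M.\tag{12}
$$
If $D=d$, then (10), (12) and (2) give
$$
\omega_m\|v\|_1\le\frac{2d\,\omega_m}{\sigma_1}\big(\xi+\omega_m\|v\|_1\big)\le\frac12\big(\xi+\omega_m\|v\|_1\big),
$$
so $\omega_m\|v\|_1\le\xi$. If $D=\varepsilon^{-2}$, then (10) and (2) give $\omega_m\|v\|_1\le R\sigma_0\varepsilon^2/2\le C\varepsilon$.

In both cases the right-hand side of (12) is at most $C\varepsilon$. Proposition 1(i) and the bound $m\le C\ell(D)$ yield the two error bounds. The claim on thresholding follows at once. ∎

### C.2 Proof of Theorem 2

**First step: a pilot estimator.** Compute $\widehat\theta$ from the first half of the sample. By Theorem 1 and (10), with probability at least $1-\delta$,
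$$
\Delta_1:=\max_j\|\widehat\theta_j-\theta_j\|_1\le Cd\,\ell(d)^2\varepsilon\le Cd^{3/2}\varepsilon .
$$
We condition on the first half and assume that this event holds. If the constant in the hypothesis on $n$ is large enough, $d\Delta_1$ is smaller than any prescribed constant.

From now on the instruments have the constant order $m=m(1)$. Define the $M\times M$ matrix
$$
F(\theta)=\Big(\sigma_1I+\sum_{r>m}\langle q_1,e_{1,r}\rangle A^r\Big)\operatorname{diag}(\bar N_k).
$$
By (11), $\mathbb E\int Z_k^*\,u'H\,dt=(v'F(\theta))_k$. On $\Theta_2$ the series has operator norm at most $\omega_m\le\sigma_1/4$. Hence $\|F(\theta)^{-1}\|_2\le C$. We also have $\|F(\theta)\|_\infty\le C$.

By (4),
$$
\bar N_k=\sum_{r\ge0}(\bar A^{r+1})_{k,0}\int_0^{T/2}e_{0,r}.
$$
Thus both factors of $F$ are given by power series in $\bar A$ with factorially decaying coefficients. These series define $F(\widehat\theta)$ as well, and
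$$
\|F(\widehat\theta)-F(\theta)\|_\infty\le C\Delta_1 .
$$

**Second step: new instruments.** For each $k\in[M]$, choose $z=z^{(k)}\in\mathbb R^M$ satisfying the convex constraints
$$
\|z\|_2\le C_2,\qquad\|z\|_1\le C_2d,\qquad\|F(\widehat\theta)z-\mathbf 1_k\|_\infty\le\frac1{8d},
$$
and take $z=0$ if there is no solution.

On our event a solution exists, for a suitable constant $C_2$. Indeed, start from $F(\theta)^{-1}\mathbf 1_k$ and delete the coordinates of modulus below $c/d$. The result $z$ has $\|z\|_2\le C$ and $\|z\|_1\le Cd$. For small $c$ it satisfies $\|F(\theta)z-\mathbf 1_k\|_\infty\le1/(16d)$. Replacing $\theta$ by $\widehat\theta$ changes $F(\theta)z$ by at most $CC_2\Delta_1\le1/(16d)$ in sup-norm. By the same estimate, every solution satisfies
$$
\|F(\theta)z-\mathbf 1_k\|_\infty\le\frac1{4d}.\tag{13}
$$

Define the observable process
$$
Y_k=\sum_{j=1}^Mz_j\Big(Z_j-\sum_{i=0}^M\widehat\theta_{j,i}V_i\Big)=\sum_{j=1}^Mz_jZ_j^*+\sum_{i=0}^M\zeta_iV_i,
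$$
where $\|\zeta\|_1\le\|z\|_1\Delta_1\le1$. The function $q_1$ is now fixed and bounded. For each $t$, the Burkholder–Davis–Gundy inequality and Lemma A.1 give
$$
\mathbb E\Big|\sum_jz_jZ_j^*(t)\Big|^4\le C\,\mathbb E\Big(\sum_jz_j^2N_j(T)\Big)^2\le C\|z\|_2^4 .
$$
Hence $\mathbb E\|Y_k\|_{[0,T]}^4\le C$.

**Third step: refitting.** Solve the program of Section 3.2 on the second half of the sample, with the instruments $\mathcal Z\cup\{Y_1,\dots,Y_M\}$. Call the resulting adjacency matrix $\check A$.

By the first step of Section C.1, with conditional probability at least $1-\delta$, the error $u=(u_0,v)$ of every row satisfies (9) and (10). Applying (9) to $Y_k$ and to the $V_i$ gives $|v'F(\theta)z^{(k)}|\le4\eta$. By (13) and (10),
$$
|v_k|\le4\eta+\frac{\|v\|_1}{4d}\le4\eta+\frac{\|v\|_\infty}2 .
$$
Therefore $\|v\|_\infty\le8\eta$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 A network that realizes the Müntz polynomial

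Fix $\iota\in\{0,1\}$ and $m\ge0$, and let $y_0,\dots,y_m$ be given by Proposition 1(ii). Put
$$
\bar\mu=\frac{\mu_0+\mu_1}2,\qquad\rho_0=\frac{\min(1,R,\mu_1-\mu_0)}4,\qquad\rho=\frac{\rho_0}{m+1},
$$
$$
K=\rho^{-m}\max_r|y_r|,\qquad w=\lceil(m+1)^5K^2\rceil .
$$

The *core* consists of node $1$ and $2m$ disjoint layers $\mathcal L_1^\pm,\dots,\mathcal L_m^\pm$, each with $w$ nodes. Its size $W=2mw+1$ satisfies
$$
(m+1)^2\le W\le(m+1)^{C_3m}\tag{14}
$$
for some constant $C_3$. Its parameters are defined as follows.

1. All baselines are first set to $\bar\mu$.
2. For $r\ge2$, each node of $\mathcal L_r^\pm$ receives the weight $\rho/w$ from each node of the layer $\mathcal L_{r-1}^\pm$ of the same sign.
3. For each $j\in\mathcal L_1^+$, we add $\rho$ to $\theta_{j,\iota}$.

So for $\iota=0$ the layer $\mathcal L_1^+$ has a slightly larger baseline, and for $\iota=1$ it is excited by the hub, node $1$. Core nodes have no other parents.

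Let $g_0=\mathbf 1_\iota$ and $g_r=(\mathbf 1_{\mathcal L_r^+}-\mathbf 1_{\mathcal L_r^-})/w$ for $r\ge1$. Define
$$
u=\sum_{r=0}^my_r\rho^{-r}g_r .
$$

**Lemma D.1.** *We have $u_\iota=1$ and $\|u\|_\infty\le1$. In any network of $\Theta$ that contains the core,*
$$
Q(u)\le C(m+1)^{-2\kappa_\iota}.
$$

*Proof.* The coordinates of $u$ on the layers have modulus at most $K/w\le1$. The common baseline $\bar\mu$ cancels between $\mathcal L_r^+$ and $\mathcal L_r^-$, so
$$
g_r'\bar A=\rho\,g_{r-1}'\quad(1\le r\le m),\qquad g_0'\bar A=\iota\,\bar\mu\,\mathbf 1_0',\qquad\mathbf 1_0'\bar A=0 .
$$
Consequently
$$
f_\iota=\sum_{r=0}^my_re_{\iota,r}.
$$
If $\iota=0$, then $f_1=0$. If $\iota=1$, then $f_0=\bar\mu\,(1*f_1)$. In both cases Proposition 1(ii) gives
$$
\|f_0\|_{[0,T]}^2+\|f_1\|_{[0,T]}^2\le C(m+1)^{-2\kappa_\iota}.
$$

For $k\in\mathcal L_i^\pm$, the coefficient $(u'\bar A^r)_k$ equals $\pm y_{i+r}\rho^{-i}/w$ if $i+r\le m$, and is zero otherwise. By (1), $\sup|f_k|\le CK/w$. The layers therefore contribute at most $CmK^2/w\le C(m+1)^{-4}$ to $\sum_k\|f_k\|_{[0,T]}^2$. All other $f_k$ vanish. Since $\kappa_\iota<2$, the claim follows from (5). ∎

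Given $D\ge1$, let $m$ be the largest integer with $(m+1)^{C_3m}\le D^{1/4}$. By maximality, $(m+1)\log(m+2)\ge c\log(16D)$. Hence
$$
W\le D^{1/4},\qquad m+1\ge c\,\ell(D).\tag{15}
$$

### D.2 Proof of Theorem 3

**First step: the hypotheses.** Take a core satisfying (15), and $J=\lceil M^{1/8}\rceil$ further nodes called *targets*. There is room for them, since $W\le M^{1/4}\le M/2$ and $2\le J\le M/2$. Set
$$
\Delta=c_1(m+1)^{\kappa_\iota}\varepsilon,
$$
where $c_1\le\rho_0/3$ will be chosen below. By (14) and (15),
$$
W\Delta\le c_1W^2\varepsilon\le c_1.\tag{16}
$$

Under $\theta^{(0)}$, each target has baseline $\bar\mu$ and receives the weight $2\Delta$ from every node of the layers. All remaining nodes are isolated, with baseline $\bar\mu$. For $i\in[J]$, obtain $\theta^{(i)}$ by adding $\Delta u$ to the row of the $i$-th target.

The non-zero weights received by a target lie in $[\Delta,3\Delta]$, and their sum is at most $3W\Delta\le R$. All baselines lie in $[\mu_0,\mu_1]$, and all in-degrees are at most $W\le d$. Hence every $\theta^{(i)}$ belongs to $\Theta$.

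The non-zero weights inside the core are at least $\rho/w\ge\rho_0/W$, which is at least $\Delta$ by (16). So all non-zero interactions are at least $\Delta$. The graph is acyclic and has at most $W^2+JW\le3\sqrt M$ edges.

**Second step: the divergences.** The parameters $\theta^{(i)}$ and $\theta^{(0)}$ differ in one row, and the corresponding intensities differ by $\Delta u'H$. By (7) and Lemma D.1,
$$
\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le\frac{n\Delta^2Q(u)}{\mu_0}\le Cc_1^2n\varepsilon^2=2Cc_1^2\log M .
$$
Since $\log J\ge(\log M)/8$, this is at most $(\log J)/200$ when $c_1$ is small enough. Lemma A.3 therefore applies. By (15), $\Delta\ge c\,\ell(D)^{\kappa_\iota}\varepsilon$.

**Third step: the baselines.** Take $\iota=0$. The $J+1$ baseline vectors are pairwise at sup-norm distance $\Delta$, and all the adjacency matrices have the same support. This proves (i) on $\Theta$, with known support.

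Now suppose $M\le n$. Then $\varepsilon^{-2}\ge M/(2\log M)\ge\sqrt M/2$, so $J\varepsilon^{1/2}\le3$. Using $\Delta\le c_1W\varepsilon$ and $W\le\varepsilon^{-1/2}$, we obtain
$$
\|A^{(i)}\|_F^2\le2m\rho^2+9JW\Delta^2\le\frac{\rho_0^2}2+9c_1^2J\varepsilon^{1/2}\le4\rho_0^2<\min(1,R)^2 .
$$
Thus all the hypotheses lie in $\Theta_F$, which completes (i).

**Fourth step: the interactions.** Take $\iota=1$. Under $\theta^{(i)}$, $i\ge1$, the edge from node $1$ to the $i$-th target has weight $\Delta$. Under every other hypothesis this edge is absent. The matrices are therefore pairwise at least $\Delta$ apart in $\|\cdot\|_{\max}$, and their supports are distinct. Apply Lemma A.3, first with $\|\cdot\|_{\max}$ and then with the discrete distance between supports. This proves (ii).

For (iii), repeat the argument with $\iota=1$ and $m=0$. Each matrix then has at most one non-zero entry, equal to $c_1\varepsilon$, so it lies in $\Theta_F$. ∎

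### D.3 Proof of Theorem 4

**Lower bounds on $\Lambda$.** Let $u=(u_0,v)$, where $v$ has at most $d$ non-zero entries, and take $m=m(d)$. By (2),
$$
\omega_m\|v\|_1\le\omega_m\sqrt d\,\|v\|_2\le\sigma_1\|v\|_2/4 .
$$
By (6) and (5),
$$
\big(\sigma_0^2u_0^2+\sigma_1^2\|v\|_2^2\big)^{1/2}\le C\sqrt{Q(u)}+\sigma_1\|v\|_2/4 .
$$
Absorbing the last term and using Proposition 1(i), we get
$$
\ell(d)^{-2\kappa_0}u_0^2+\ell(d)^{-2\kappa_1}\|v\|_2^2\le CQ(u).\tag{17}
$$
Since $\kappa_0\le\kappa_1$, this gives the bound on $\Theta$.

On $\Theta_2$, use also the function $q_1$ of constant order $m(1)$. The row vector $(\langle q_1,f_k\rangle)_{k\ge1}$ equals
$$
v'\Big(\sigma_1I+\sum_{r>m(1)}\langle q_1,e_{1,r}\rangle A^r\Big),
$$
so its Euclidean norm is at least $3\sigma_1\|v\|_2/4$. By (5), $\|v\|_2^2\le CQ(u)$. Together with the bound on $u_0$ in (17), this gives the claim on $\Theta_2$, and hence on $\Theta_F$.

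**Upper bounds on $\Lambda$.** Take a core satisfying (15) with $D=d$. Add one node $j$ that receives the weight $\rho_0/W$ from every core node, and leave the other nodes isolated. All nodes outside the core have baseline $\bar\mu$. The vector $u$ of Lemma D.1 is supported in $S_j$ and has $\|u\|_2\ge1$. Hence
$$
\Lambda(\theta)\le Q(u)/T\le C\ell(d)^{-2\kappa_\iota}.
$$
For $\iota=1$ the network lies in $\Theta$. For $\iota=0$ it has $\|A\|_F^2\le3\rho_0^2/2$, so it lies in $\Theta_F$. ∎

### D.4 Proof of Proposition 2

Let every node other than $d+1$ be Poisson with rate $\bar\mu$, and put $\Delta=c_1\min(1,\sqrt{d/n})$. Consider two hypotheses on node $d+1$:

- it has baseline $\bar\mu$ and receives the weight $\Delta/d$ from each of the nodes $1,\dots,d$;
- it has baseline $\bar\mu(1-\Delta)$ and receives the weight $2\Delta/d$ from each of them.

For small $c_1$, both lie in $\Theta_F$. The two intensities differ by $\Delta\,(d^{-1}\sum_{k=1}^dH_k(t)-\bar\mu)$. This difference has mean $-\Delta\bar\mu\int_t^\infty h$ and variance at most $\Delta^2\bar\mu\|h\|_\infty/d$. Moreover,
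$$
\int_0^\infty\Big(\int_t^\infty h\Big)^2dt\le\int_0^\infty th(t)\,dt<\infty .
$$
Applying (7) on $[0,nT]$ bounds the divergence by $C\Delta^2(1+n/d)$, which is at most $1/2$ for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore misses the baseline of node $d+1$ by at least $\bar\mu\Delta/2$, with probability at least $1/4$, under one of the two hypotheses. ∎
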